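# Selection of the least wall stress by the dual regularization of Bingham flow in convex pipes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fenchel dual of the Bingham pipe flow problem usually has many solutions, and the $H^1_0$-term with which De los Reyes and Hintermüller regularize it is usually infinite on all of them. For bounded convex domains and square integrable loads, we show that the regularization nevertheless makes a choice: as its parameter $\gamma$ tends to infinity, every weak cluster point has the normal trace of least $L^2$-norm among all dual solutions. We also compute the limit of $\gamma^{1/4}$ times the $H^1_0$-error of the velocity. For a nonzero flow driven by a constant load through a regular polygon, we determine the limit stress in the dead zones at the corners. It lies on the yield surface, and the active sets become dense in these zones, although other dual solutions are strictly below the yield stress almost everywhere in them.

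*Keywords:* Variational inequalities of the second kind; Bingham flow; dual regularization; selection principle; boundary layer.

## 1. Introduction

Fenchel duality turns the nondifferentiable term of a variational inequality of the second kind into a pointwise constraint, and so makes the problem accessible to active set methods. A standard example is the flow of a Bingham fluid with viscosity $\nu>0$ and yield stress $\alpha>0$ through a pipe with cross section $\Omega$. Its velocity $\bar y$ solves

$$\text{minimize}\quad \frac\nu2\int_\Omega|\nabla y|^2+\alpha\int_\Omega|\nabla y|-\int_\Omega \ell y\quad\text{over } y\in H^1_0(\Omega).\tag{P}$$

The plastic part of the stress solves the dual problem

$$\text{minimize}\quad \frac1{2\nu}\|\operatorname{div}p+\ell\|_{H^{-1}}^2\quad\text{over } p\in L^2(\Omega,\mathbb R^d)\text{ with }|p|\le\alpha\text{ a.e.}\tag{DP}$$

To obtain a superlinearly convergent Newton method in function space, De los Reyes and Hintermüller [9] replace (DP) by the minimization over $H^1_0(\Omega,\mathbb R^d)$ of

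$$J_\gamma(p)=\frac1{2\nu}\|\operatorname{div}p+\ell\|_{H^{-1}}^2+\frac\gamma2\|(|p|-\alpha)^+\|_{L^2}^2+\frac1{2\gamma}\|\nabla p\|_{L^2}^2.$$

We denote the minimizer by $p_\gamma$. Its active set $\mathcal A_\gamma=\{|p_\gamma|>\alpha\}$ represents the yielded region.

The consistency result [9, Thm. 3.1] is phrased in terms of a single dual solution. However, the objective of (DP) depends only on $\operatorname{div}p$, and the stress is in general not unique where the material is rigid. Which stress does the method compute? The classical principle for Tikhonov regularization says that the limit minimizes the regularizer over the solution set; see [3]. Here it gives no information, because no solution of (DP) belongs to $H^1_0$ if $\int_\Omega\ell\ne0$.

Combined Moreau–Yosida and Tikhonov regularizations of dual problems are also used for total variation denoising [13] and in plasticity [15, 16]. The density results behind their consistency are studied in [14]. To our knowledge, this literature contains neither a selection principle nor a convergence rate for $p_\gamma$ and the associated velocity. For regularizations of the primal problem, velocity estimates are known and the recovery of yield surfaces is known to be delicate [11]. A recent recovery result based on thresholding the shear rate is given in [6]. Dead zones were analysed by Mosolov and Miasnikov [18]. Computations in [8] show that they disappear from a square pipe when Navier slip is imposed at the wall.

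In this paper we show, for convex $\Omega$ and $\ell\in L^2(\Omega)$, that the first selection takes place in a wall layer of width $(\nu/\gamma)^{1/2}$. A layer in $|p_\gamma|$ was noticed numerically in [9, Sect. 6.1.2]. We prove that it selects the normal trace of least $L^2(\partial\Omega)$-norm and gives the exact coefficient of $\gamma^{-1/4}$ in the velocity error. The argument is a first order development of the energy in the spirit of [2], and it needs no regularity of the dual solutions or of the free boundary.

The effect is not confined to the layer. A fluid that is strictly arrested creeps as though Navier slip had been imposed. For a nonzero flow under constant load in a regular polygon, which includes the first test problem of [9], the selected stress has modulus $\alpha$ throughout the dead zones.

Section 2 fixes the notation. Section 3 proves the selection principle, and Section 4 treats arrested states. Regular polygons are the subject of Section 5. Section 6 contains two extensions and lists what remains open.

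## 2. Problem statement and duality

Throughout, $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded convex domain with outer normal $n$, and $\ell\in L^2(\Omega)$. We write $\rho=\operatorname{dist}(\cdot,\partial\Omega)$. The symbols $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\Omega)$, and $\|\cdot\|_{\partial\Omega}$ to $L^2(\partial\Omega)$. The norm $\|\cdot\|_{-1}$ of $H^{-1}(\Omega)$ is dual to $\|\nabla\cdot\|$. The letters $c,C$ denote positive constants.

For a field $p\in L^2$, let $u(p)\in H^1_0(\Omega)$ solve $-\Delta u=\ell+\operatorname{div}p$. We set

$$\varepsilon=(\nu/\gamma)^{1/2},\qquad y_\gamma=u(p_\gamma)/\nu,\qquad \bar u=\nu\bar y,\qquad f=\ell+\Delta\bar u .$$

By Fenchel duality [10], the solution set $\mathcal S$ of (DP) is nonempty, and

$$\mathcal S=\{p:\ |p|\le\alpha,\ -\operatorname{div}p=f\},\qquad p\cdot\nabla\bar u=\alpha|\nabla\bar u|\ \text{ for } p\in\mathcal S.\tag{2.1}$$

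By a theorem of Brezis [4, Thm. 15], $\bar u\in H^2(\Omega)$; for nonsmooth convex domains see Remark 3.3. Hence $f\in L^2(\Omega)$, and the trace of $\nabla\bar u$ has the form $-\sigma n$ with $\sigma\in L^2(\partial\Omega)$. We put

$$\beta=|\sigma|/\alpha=\nu|\partial_n\bar y|/\alpha .$$

On a bounded Lipschitz domain, a bounded field $p$ with $\operatorname{div}p\in L^2$ has a normal trace bounded by $\|p\|_{L^\infty}$, and Green's formula holds for test functions in $W^{1,1}\cap L^2$; see [1]. We call $g(p)=-p\cdot n$ the *wall stress* of $p$. Thus

$$\int_{\partial\Omega}g(p)\,v=-(\operatorname{div}p,v)-(p,\nabla v).\tag{2.2}$$

The set $g(\mathcal S)$ is convex and weakly compact in $L^2(\partial\Omega)$. It therefore has a unique element of least norm, which we denote by $g_*$.

Let $E_\varepsilon=\nu J_\gamma-\frac12\|\nabla\bar u\|^2$. For $p\in H^1_0$ with $|p|\le\alpha$, expanding the square and using (2.1) gives

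$$E_\varepsilon(p)=\frac12\|\nabla(u(p)-\bar u)\|^2+\int_\Omega\big(\alpha|\nabla\bar u|-p\cdot\nabla\bar u\big)+\frac{\varepsilon^2}2\|\nabla p\|^2.\tag{2.3}$$

All three integrands are nonnegative, and $\|\nabla(u(p)-\bar u)\|=\|\operatorname{div}p+f\|_{-1}$. The optimality condition for $p_\gamma$ reads

$$\lambda_\gamma:=\gamma(|p_\gamma|-\alpha)^+\frac{p_\gamma}{\max(\alpha,|p_\gamma|)}=\nabla y_\gamma+\frac1\gamma\Delta p_\gamma.\tag{2.4}$$

Finally we introduce the profiles of the wall layer. For $b\ge0$ let

$$\psi(b)=\int_0^1\sqrt{v^2+2bv}\,dv,\qquad \psi_0(b)=\int_0^1\frac{v^2\,dv}{\sqrt{v^2+2bv}} .$$

Then $\psi(0)=\psi_0(0)=\frac12$, and $\psi$ is 1-Lipschitz. Put $\theta_0(t)=e^{-t}$ and, for $b>0$,

$$\theta_b(t)=b\big(\cosh (T_b-t)^+-1\big),\qquad \cosh T_b=1+1/b .$$

We have $\theta_b(0)=1$ and $\theta_b'=-(\theta_b^2+2b\theta_b)^{1/2}$, so that $0\le\theta_b\le e^{-t}$. Every $U\in H^1(0,\infty)$ with $U(0)=a$ satisfies

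$$\int_0^\infty\Big(\frac12U'^2+\frac12U^2+b|a||U|\Big)dt\ \ge\ a^2\psi(b),\tag{2.5}$$

because the integrand is at least $|U'|(U^2+2b|a||U|)^{1/2}$. Equality holds for $U=a\theta_b$ and, by strict convexity, for no other $U$.

## 3. Regularized problems

Our main result is the following.

**THEOREM 3.1** *Let $\Omega$ be bounded and convex and let $\ell\in L^2(\Omega)$. As $\gamma\to\infty$, the fields $p_\gamma$ remain bounded in $L^2$, and each weak cluster point $p$ satisfies*

$$p\in\mathcal S,\qquad g(p)=g_* .\tag{3.1}$$

*Moreover,*

$$(\nu\gamma)^{1/2}\Big(J_\gamma(p_\gamma)-\frac\nu2\|\nabla\bar y\|^2\Big)\to\int_{\partial\Omega}g_*^2\,\psi(\beta),\tag{3.2}$$

$$\nu^{3/2}\gamma^{1/2}\|\nabla(y_\gamma-\bar y)\|^2\to\int_{\partial\Omega}g_*^2\,\psi_0(\beta).\tag{3.3}$$

The main difficulty is the upper bound for the energy. A dual solution is only known to be bounded, and its normal trace is attained only weakly. We have to smooth it at a cost $o(\varepsilon)$ while keeping the constraint and recovering the trace strongly.

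### 3.1 Smoothing of dual solutions

We use the resolvent of the Hodge Laplacian. The bound and the commutation rule in the next lemma are the dual form of Brezis' observation [4] that, on a convex domain, the Dirichlet resolvent $R_\delta=(I-\delta\Delta)^{-1}:H^{-1}\to H^1_0$ does not increase the total variation.

**LEMMA 3.2** *Let $|p|\le\alpha$ and $\delta>0$. There is $q_\delta\in H^1(\Omega,\mathbb R^d)$ with vanishing tangential trace such that*

$$|q_\delta|\le\alpha,\qquad q_\delta-\delta\Delta q_\delta=p,\qquad \operatorname{div}q_\delta=R_\delta\operatorname{div}p,$$

*and such that, for every Lipschitz function $\zeta$,*

$$\|\nabla(\zeta q_\delta)\|^2\le\delta^{-1}(p-q_\delta,\zeta^2q_\delta)+\alpha^2\|\nabla\zeta\|^2.\tag{3.4}$$

*Proof.* First let $\Omega$ be smooth, and let $H\ge0$ be the sum of the principal curvatures of $\partial\Omega$. On the space of $H^1$-fields with vanishing tangential trace one has [12, Thm. 3.1.1.1]

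$$a(q,v):=(\operatorname{div}q,\operatorname{div}v)+(\operatorname{curl}q,\operatorname{curl}v)=(\nabla q,\nabla v)+\int_{\partial\Omega}H\,q\cdot v,$$

where $\operatorname{curl}q=(\partial_iq_j-\partial_jq_i)_{i<j}$. Let $q_\delta$ minimize $\|q-p\|^2+\delta a(q,q)$ on this space. The pointwise projection onto the ball of radius $\alpha$ preserves the space and does not increase the functional. Hence $|q_\delta|\le\alpha$.

The Euler equation gives $q_\delta-\delta\Delta q_\delta=p$, and testing it with $\zeta^2q_\delta$ gives (3.4). Testing it with $\nabla\varphi$, where $\varphi\in H^2\cap H^1_0$, gives

$$(\operatorname{div}q_\delta,\varphi-\delta\Delta\varphi)=\langle\operatorname{div}p,\varphi\rangle .$$

This is the commutation rule.

In general, exhaust $\Omega$ by an increasing sequence of smooth convex domains. The corresponding fields satisfy $a(q,q)\le C/\delta$. A subsequence converges a.e. and weakly in $H^1_{\rm loc}$ to some $q_\delta\in H^1(\Omega)$. The Dirichlet resolvents converge as well, so the equations and inequalities pass to the limit. The curls of the extensions by zero are bounded in $L^2(\mathbb R^d)$. The extension of $q_\delta$ by zero thus has its curl in $L^2(\mathbb R^d)$, which means that the tangential trace of $q_\delta$ vanishes. $\square$

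**REMARK 3.3** Brezis' regularity argument now applies on any convex domain. For $p\in\mathcal S$ and $v_\delta=(\bar u-R_\delta\bar u)/\delta=-\Delta R_\delta\bar u$ we have

$$0\le\delta^{-1}(p-q_\delta,\nabla\bar u)=\langle f,v_\delta\rangle\le(\ell,v_\delta)-\|v_\delta\|^2 .$$

Hence $\|\Delta\bar u\|\le\|\ell\|$, and $\bar u\in H^2(\Omega)$ by [12, Thm. 3.2.1.2].

The wall stresses of $q_\delta$ converge weakly. To obtain strong convergence we average over well separated values of $\delta$.

**LEMMA 3.4** *For each $p\in\mathcal S$ there are fields $q^\varepsilon\in H^1(\Omega,\mathbb R^d)$ with $|q^\varepsilon|\le\alpha$ such that, as $\varepsilon\to0$, their traces converge to $-g(p)n$ in $L^2(\partial\Omega)$ and*

$$\Lambda_\varepsilon(q^\varepsilon):=\frac1\varepsilon\|\operatorname{div}q^\varepsilon+f\|_{-1}^2+\frac1\varepsilon(p-q^\varepsilon,\nabla\bar u)+\varepsilon\|\nabla q^\varepsilon\|^2\to0 .$$

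*Proof. Step 1: a single scale.* Write $g=g(p)$ and $g_\delta=g(q_\delta)$. The spectral theorem gives

$$\|\operatorname{div}q_\delta+f\|_{-1}^2=\|f-R_\delta f\|^2_{-1}\le\delta\|f\|^2,\qquad (p-q_\delta,\nabla\bar u)=-\delta(R_\delta f,\Delta\bar u)\le C\delta.\tag{3.5}$$

The equation for $q_\delta$ shows that $q_\delta\rightharpoonup p$ in $L^2$ as $\delta\to0$. By (2.2), $g_\delta\rightharpoonup g$ in $L^2(\partial\Omega)$. From (3.4), first with $\zeta=1$ and then with $\zeta=\min(1,(2-\rho/r)^+)$, we obtain

$$\delta\|\nabla q_\delta\|^2\le(p-q_\delta,p)\to0,\qquad \int_{\{\rho<r\}}|\nabla q_\delta|^2\le C\Big(\frac r\delta+\frac1r\Big).\tag{3.6}$$

*Step 2: two scales.* Fix $\eta\in(0,1)$ and put $\delta'=\eta^8\delta$. We claim that, with $C$ independent of $\eta$,

$$\limsup_{\delta\to0}\Big|\int_{\partial\Omega}(g_\delta-g)(g_{\delta'}-g)\Big|\le C\eta.\tag{3.7}$$

Choose $N\in C^1(\bar\Omega,\mathbb R^d)$ with $|N|\le1$ and $\|N-n\|_{\partial\Omega}\le\eta$, and let $\phi=-q_\delta\cdot N$. Then $\|\phi-g_\delta\|_{\partial\Omega}\le\alpha\eta$. Since $g_{\delta'}\rightharpoonup g$, it suffices to estimate $\int_{\partial\Omega}\phi(g_{\delta'}-g)$.

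Let $r=\eta^2\sqrt\delta$, so that $\sqrt{\delta'}=\eta^2r$. Applying (3.6) on the larger strip $\{\rho<\sqrt\delta\}$ gives

$$A:=\sqrt r\,\|\nabla\phi\|_{L^2(\{\rho<r\})}\le C\eta+o(1).$$

Take a smooth cutoff $\chi$ that equals $1$ near $\partial\Omega$, vanishes on $\{\rho\ge r\}$, and satisfies $|\nabla^j\chi|\le Cr^{-j}$ for $j\le2$. By (2.2) and $q_{\delta'}-p=\delta'\Delta q_{\delta'}$,

$$\int_{\partial\Omega}\phi(g_{\delta'}-g)=(R_{\delta'}f-f,\chi\phi)-(q_{\delta'}-p,\chi\nabla\phi)+\delta'\big(\nabla q_{\delta'},\nabla(\phi\nabla\chi)\big).$$

The first term tends to zero, and the second is bounded by $CA$. By (3.6), the third is bounded by

$$C\delta'(r/\delta')^{1/2}r^{-3/2}(1+A)=C\eta^2(1+A).$$

This proves (3.7).

*Step 3: averaging.* For an integer $m\ge2$ let $q=\frac1m\sum_{j=1}^mq_{\delta_j}$ with $\delta_j=m^{-8j}\varepsilon$. Convexity, (3.5) and (3.6) give $\limsup_{\varepsilon\to0}\Lambda_\varepsilon(q)\le Cm^{-8}$. Expanding the square and applying (3.7) to the mixed terms gives

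$$\limsup_{\varepsilon\to0}\|g(q)-g\|^2_{\partial\Omega}\le C/m .$$

The trace of $q$ is $-g(q)n$. The assertion follows by letting $m=m(\varepsilon)$ tend to infinity slowly enough. $\square$

### 3.2 The wall layer

In this subsection we assume $0\in\Omega$ and put $h(z)=z\cdot n(z)$ for $z\in\partial\Omega$, so that $c\le h\le C$. On $\Sigma_T=\partial\Omega\times(0,T)$ define

$$\mathcal U_\varepsilon v(z,t)=v\big(z-\varepsilon tz/h(z)\big).$$

For fixed $T$ and along any sequence $\varepsilon\to0$, this rescaling has the following properties.

* **(U1)** The map $(z,t)\mapsto x=z-\varepsilon tz/h(z)$ is injective, with Jacobian $\varepsilon(1-\varepsilon t/h)^{d-1}$. Since $\rho$ is concave, its image contains almost all of $\{\rho<cT\varepsilon\}$.
* **(U2)** We have $\mathcal U_\varepsilon\nabla\rho\to-n$ and $\mathcal U_\varepsilon\rho/\varepsilon\to t$, boundedly and a.e. Indeed, $n'=-\nabla\rho(x)$ is an outer normal at the boundary point nearest to $x$, so it tends to $n(z)$ whenever the normal at $z$ is unique. Moreover $n'\cdot(z-x)\le\rho(x)\le\varepsilon t$.
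* **(U3)** If $\varepsilon\|\nabla v_\varepsilon\|^2\to0$ and the traces of $v_\varepsilon$ converge to $v$ in $L^2(\partial\Omega)$, then $\mathcal U_\varepsilon v_\varepsilon\to v(z)$ in $L^2(\Sigma_T)$. This follows from $\|\partial_t\mathcal U_\varepsilon v_\varepsilon\|^2_{L^2(\Sigma_T)}\le C\varepsilon\|\nabla v_\varepsilon\|^2$.

Property (U3) applies to $\nabla\bar u$ and to the fields $q^\varepsilon$ of Lemma 3.4. The nonnegative function $\alpha|\nabla\bar u|-q^\varepsilon\cdot\nabla\bar u$ has integral $o(\varepsilon)$. Passing to the limit on $\Sigma_1$ therefore gives

$$g(p)\,\sigma=\alpha|\sigma|\quad\text{a.e. on }\partial\Omega,\text{ for all }p\in\mathcal S.\tag{3.8}$$

In particular $|g(p)|=\alpha$ wherever $\beta>0$. For $g\in g(\mathcal S)$ we thus have $|\sigma|=\beta|g|$ and

$$W(g):=\int_{\partial\Omega}g^2\psi(\beta)=\frac12\|g\|_{\partial\Omega}^2+\alpha^2\int_{\partial\Omega}\Big(\psi(\beta)-\frac12\Big).\tag{3.9}$$

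Hence $g_*$ is the unique minimizer of $W$ on $g(\mathcal S)$.

*Proof of Theorem 3.1. Step 1: upper bound.* Apply Lemma 3.4 to a dual solution with wall stress $g_*$. For a positive function $b\in C^1(\bar\Omega)$ set

$$\Theta(x)=\theta_{b(x)}(\rho(x)/\varepsilon),\qquad \tilde p=(1-\Theta)q^\varepsilon .$$

Then $\tilde p\in H^1_0$ and $|\tilde p|\le\alpha$. Lemma 3.4 yields

$$\begin{aligned}
\|\operatorname{div}\tilde p+f\|_{-1}&\le\|\Theta q^\varepsilon\|+o(\sqrt\varepsilon),\\
\varepsilon\|\nabla\tilde p\|&\le\|\theta_b'(\rho/\varepsilon)q^\varepsilon\|+o(\sqrt\varepsilon),\\
\int_\Omega(\alpha|\nabla\bar u|-\tilde p\cdot\nabla\bar u)&=\int_\Omega\Theta\,q^\varepsilon\cdot\nabla\bar u+o(\varepsilon).
\end{aligned}$$

The function $\Theta$ is supported in a strip of width $O(\varepsilon)$. From (2.3), (U1)–(U3) and (3.8) we get

$$\limsup_{\varepsilon\to0}\frac{E_\varepsilon(\tilde p)}\varepsilon\le\int_{\partial\Omega}g_*^2\int_0^\infty\Big(\frac12\theta_b^2+\frac12\theta_b'^2+\beta\theta_b\Big)dt\le W(g_*)+2\alpha^2\int_{\partial\Omega}|b-\beta| .$$

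Letting $b\to\beta$ in $L^1(\partial\Omega)$, we conclude that

$$\limsup_{\varepsilon\to0}\varepsilon^{-1}E_\varepsilon(p_\gamma)\le W(g_*).\tag{3.10}$$

*Step 2: removal of the penalty.* Let $\hat p_\gamma$ be the pointwise projection of $p_\gamma$ onto the ball of radius $\alpha$, and let $m_\gamma=\|p_\gamma-\hat p_\gamma\|$. Since $J_\gamma(p_\gamma)\le J_\gamma(0)$, both $m_\gamma$ and $\|\operatorname{div}p_\gamma+\ell\|_{-1}$ are bounded for $\gamma\ge1$. The projection does not increase the Dirichlet integral, so

$$0\le J_\gamma(\hat p_\gamma)-J_\gamma(p_\gamma)\le Cm_\gamma-\frac\gamma2m_\gamma^2 .$$

Thus $m_\gamma$ and the difference of the energies are $O(\varepsilon^2)$. It suffices to prove the theorem with $\hat p_\gamma$ in place of $p_\gamma$, and (3.10) remains valid.

*Step 3: the limit profile.* Put $e=u(\hat p_\gamma)-\bar u$. By (2.3) and (3.10),

$$\|\nabla e\|^2+\varepsilon^2\|\nabla\hat p_\gamma\|^2\le C\varepsilon .$$

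Any sequence $\gamma\to\infty$ has a subsequence along which $\hat p_\gamma\rightharpoonup p$ in $L^2(\Omega)$ and

$$\mathcal U_\varepsilon\hat p_\gamma\rightharpoonup P,\qquad \mathcal U_\varepsilon(\varepsilon\nabla\hat p_\gamma)\rightharpoonup G,\qquad \mathcal U_\varepsilon\nabla e\rightharpoonup Q$$

in $L^2(\Sigma_T)$ for every $T$. Since $e\to0$, we have $p\in\mathcal S$. Write $g=g(p)$.

The chain rule and the boundary condition give $\partial_tP=-Gz/h$ and $P(z,0)=0$. The functions $(z,r)\mapsto\varepsilon\hat p_\gamma((1-\varepsilon r)z)$ tend to zero uniformly. Their tangential gradients are bounded in $L^2$ for bounded $r$, and therefore tend to zero weakly. So $G$ annihilates tangent vectors, and $G=-\partial_tP\otimes n$.

Next, $(\hat p_\gamma+\nabla e,\nabla\varphi)=(f,\varphi)$ for all $\varphi\in H^1_0(\Omega)$. Take $\varphi=\phi\,\kappa(\rho/\varepsilon)$, where $\phi\in C^1(\bar\Omega)$, $\kappa\in C^1[0,\infty)$, $\kappa(0)=0$, and $\kappa'$ has compact support. Passing to the limit and using (2.2), we find

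$$-\int_{\partial\Omega}\int_0^\infty\phi\,\kappa'(t)\,(P+Q)\cdot n\,dt=\kappa(\infty)\int_{\partial\Omega}g\,\phi .$$

Hence $-(P+Q)\cdot n=g$. The function $U:=g+P\cdot n=-Q\cdot n$ thus satisfies

$$U(z,0)=g(z),\qquad |U|\le|Q|,\qquad|\partial_tU|\le|G| .$$

By (U3) and (3.8),

$$\mathcal U_\varepsilon(\alpha|\nabla\bar u|-\hat p_\gamma\cdot\nabla\bar u)\rightharpoonup\alpha|\sigma|+\sigma P\cdot n=\sigma U\quad\text{in }L^1(\Sigma_T).$$

This limit is nonnegative, so it equals $|\sigma||U|=\beta|g||U|$.

*Step 4: lower bound.* Divide the three terms of $E_\varepsilon(\hat p_\gamma)$ in (2.3) by $\varepsilon$. Their lower limits are at least the integrals over $\partial\Omega\times(0,\infty)$ of

$$\tfrac12U^2,\qquad\beta|g||U|,\qquad\tfrac12(\partial_tU)^2,$$

respectively. By (2.5), these integrals add up to at least $W(g)\ge W(g_*)$. In view of (3.10), equality holds throughout. Therefore $g=g_*$, $U=g_*\theta_\beta$, and each of the three terms converges to its lower bound.

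Since $\int_0^\infty\theta_b^2\,dt=\psi_0(b)$ and the sequence was arbitrary, (3.1)–(3.3) follow. $\square$

**REMARK 3.5** We have $\int_\Omega\ell=\int_{\partial\Omega}(g_*+\sigma)$, and $g_*=0$ implies $\sigma=0$ by (3.8). So if $\int_\Omega\ell\ne0$, then $g_*\ne0$. In that case no dual solution lies in $H^1_0$, and the velocity error has the exact order $\gamma^{-1/4}$.

## 4. Arrested states

The rescaled velocity $w_\gamma=(\nu\gamma)^{1/2}y_\gamma$ can be studied by varying the load. By (2.4),

$$(\nu\gamma)^{1/2}\lambda_\gamma-\nabla w_\gamma=\varepsilon\Delta p_\gamma\to0\quad\text{in }\mathcal D'(\Omega).\tag{4.1}$$

**LEMMA 4.1** *Let $\phi\in L^2(\Omega)$. Suppose that $|p'|\le\alpha$, $-\operatorname{div}p'=f+\phi$ and $p'\cdot\nabla\bar u=\alpha|\nabla\bar u|$. Then*

$$\limsup_{\gamma\to\infty}(\phi,w_\gamma)\le\frac12\|g(p')\|_{\partial\Omega}^2-\frac12\|g_*\|_{\partial\Omega}^2 .$$

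*Proof.* The hypotheses say that $\bar y$ and $p'$ solve (P) and (DP) for the load $\ell+\phi$. Let $V_\gamma(\ell)$ denote $(\nu\gamma)^{1/2}\min J_\gamma$ for the load $\ell$. The functional $J_\gamma$ is jointly convex in $(p,\ell)$, and its derivative at $(p_\gamma,\ell)$ is $(0,y_\gamma)$. Hence

$$(\phi,w_\gamma)\le V_\gamma(\ell+\phi)-V_\gamma(\ell).$$

Now apply (3.2) and (3.9) to both loads, which have the same $\bar y$ and the same $\beta$. $\square$

We call the flow *strictly arrested* if $-\operatorname{div}p=\ell$ for some $p$ with $\|p\|_{L^\infty}<\alpha$. Then $\bar y=0$ and $f=\ell$. Let $d'=d/(d-1)$, and let $\mathcal G$ be the lower semicontinuous envelope in $L^{d'}(\Omega)$ of

$$w\mapsto\alpha\int_\Omega|\nabla w|+\frac12\int_{\partial\Omega}w^2,\qquad w\in H^1(\Omega).$$

This is the potential of a rigid-plastic material with Navier slip.

**THEOREM 4.2** *Let $\Omega$ be bounded and convex, let $\ell\in L^d(\Omega)$, and let the flow be strictly arrested. Along any sequence $\gamma\to\infty$, the functions $w_\gamma$ are bounded in $L^{d'}(\Omega)$, and their weak cluster points minimize $\mathcal G(w)-\int_\Omega\ell w$. If $g_*$ is not constant, then no cluster point is constant, and $|\mathcal A_\gamma|>0$ for all sufficiently large $\gamma$.*

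*Proof.* Fenchel duality gives, for $\ell'\in L^d(\Omega)$,

$$\mathcal G^*(\ell')=\inf\Big\{\frac12\|g(p)\|^2_{\partial\Omega}:\ |p|\le\alpha,\ -\operatorname{div}p=\ell'\Big\}.$$

By Sobolev's inequality on $W^{1,1}_0$ and the Hahn–Banach theorem, each $\phi\in L^d$ is the divergence of a field bounded by $C\|\phi\|_{L^d}$. So $\mathcal G^*$ is finite near $\ell$. Lemma 4.1 gives

$$\limsup_{\gamma\to\infty}\,(\ell'-\ell,w_\gamma)\le\mathcal G^*(\ell')-\mathcal G^*(\ell).\tag{4.2}$$

The uniform boundedness principle now bounds $w_\gamma$. By (4.2), every cluster point belongs to $\partial\mathcal G^*(\ell)$, which is the asserted set of minimizers.

Suppose that a constant $a$ is a cluster point. Use (4.2) with $\ell'=-\operatorname{div}p'$, where $p'$ is smooth and $|p'|\le\alpha$. Together with (2.2), this gives $\|g_*-a\|_{\partial\Omega}\le\|g(p')-a\|_{\partial\Omega}$. Such traces $g(p')$ are dense in $\{g\in L^2(\partial\Omega):|g|\le\alpha\}$. Thus $g_*$ is the projection of $a$ onto this set, and so it is constant.

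Finally, if $|\mathcal A_\gamma|=0$ along a sequence, then (4.1) produces a constant cluster point. $\square$

**COROLLARY 4.3** *Let $\Omega=(0,1)^2$, let $\ell>0$ be constant, and assume*

$$\frac{\ell}{2+\sqrt\pi}<\alpha<\frac{\ell}{2\sqrt2}.$$

*Then the flow is strictly arrested, but $|\mathcal A_\gamma|>0$ for all sufficiently large $\gamma$.*

*Proof.* The Cheeger constant of the unit square is $2+\sqrt\pi$; see [17]. That is, $(2+\sqrt\pi)\int|v|\le\int|\nabla v|$ on $W^{1,1}_0(\Omega)$. Strict arrest follows by the Hahn–Banach theorem.

If $g_*$ were constant, it would equal $\ell/4$. Green's formula on the triangle $\Omega\cap\{x_1+x_2<r\}$ would then give $\ell r/2\le\sqrt2\,\alpha r+\ell r^2/2$, which fails for small $r$. $\square$

The last step is the wedge argument of Concus and Finn [7].

## 5. Dead zones in regular polygons

In this section $\Omega\subset\mathbb R^2$ is a regular polygon with interior angle $2\omega$, the load $\ell>0$ is constant, and $\bar y\ne0$. Then $\bar u$ is continuous and nonnegative, and it has the symmetries of $\Omega$. Since $\bar u\in H^2$, we have $f=\ell$ a.e. on $\{\bar u=0\}$. Green's formula for a dual solution gives

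$$\int_Ff\le\alpha\operatorname{Per}(F)\quad\text{for every Lipschitz domain }F\subset\Omega,\tag{5.1}$$

where the perimeter is taken in $\mathbb R^2$.

### 5.1 The flowing region

The following description is in the spirit of [18]. We include a proof in the form that we need.

**LEMMA 5.1** *The convex hull $K$ of $K_0=\{\bar u>0\}$ differs from $K_0$ by a null set. It has a $C^1$ boundary, it touches every side of $\Omega$, and*

$$\int_Kf=\alpha\operatorname{Per}(K).\tag{5.2}$$

*Proof.* Steiner symmetrization about an axis of $\Omega$ does not increase the functional in (P); see [5]. By uniqueness, $\bar u$ does not decrease along the segment from a point to its projection onto an axis. Alternating projections onto two axes converge to the centre. Hence the open set $K_0$ is connected.

Every line that meets $K$ therefore meets $K_0$, and Crofton's formula gives $\operatorname{Per}(K)\le\operatorname{Per}(K_0)$. For $v_\eta=\min(\bar u/\eta,1)$, (2.1) gives $(f,v_\eta)=\alpha\int|\nabla v_\eta|$. Letting $\eta\to0$ and using (5.1), we obtain

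$$\alpha\operatorname{Per}(K)\le\alpha\operatorname{Per}(K_0)\le\int_{K_0}f=\int_Kf-\ell|K\setminus K_0|\le\alpha\operatorname{Per}(K)-\ell|K\setminus K_0| .$$

This proves (5.2) and $|K\setminus K_0|=0$.

If $K$ had a corner at $z$, cutting it off inside $B_r(z)$ would lower the perimeter by at least $cr$. Then (5.1) and (5.2) would give $\alpha cr\le\int_{B_r(z)\cap\Omega}|f|=o(r)$, which is impossible. So $\partial K$ is of class $C^1$.

If $\bar K$ missed one side, it would miss all sides. Small translates of $\bar y$ would then also solve (P), contrary to uniqueness. $\square$

The *dead zone* $Z=\Omega\setminus\bar K$ thus has one nonempty component at each vertex. Let $Z_0$ be $Z$ with the angle bisectors removed.

### 5.2 The selected stress

**THEOREM 5.2** *Let $\Omega$ be a regular polygon, let $\ell>0$ be constant, and let $\bar y\ne0$. There is a positive function $w\in C(\bar Z)\cap W^{1,1}(Z)$, with $\nabla w\ne0$ a.e., such that the following assertions hold.*

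(i) *We have $g_*=w$ on $\partial\Omega\cap\partial Z$ and $g_*=\alpha$ on the rest of $\partial\Omega$. As $\gamma\to\infty$,*
$$p_\gamma\to p^0:=\alpha\nabla w/|\nabla w|\quad\text{strongly in }L^2(Z).$$

(ii) *In $\mathcal D'(Z_0)$ we have $(\nu\gamma)^{1/2}y_\gamma\to w$ and $(\nu\gamma)^{1/2}\lambda_\gamma\to\nabla w$.*

(iii) *Every disc $B\subset Z$ satisfies $|B\cap\mathcal A_\gamma|>0$ for all sufficiently large $\gamma$.*

(iv) *There is a solution of* (DP) *with $|p|<\alpha$ a.e. in $Z$.*

By (iv), the behaviour in (i) and (iii) is not forced by the dual problem. It is produced by the regularization.

*Proof. Step 1: the free boundary.* Place a vertex at the origin, with one side along the positive $x_1$-axis and with bisector $x_1=x_2\cot\omega$. By Lemma 5.1 and symmetry, $Z_0$ consists of congruent copies of

$$D=\{0<x_2<s^*,\ x_2\cot\omega<x_1<b(x_2)\}.$$

Here $b$ is convex, decreasing, continuous on $[0,s^*]$ and $C^1$ on $(0,s^*]$, with

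$$b(s^*)=s^*\cot\omega,\qquad b'(s^*)=-\tan\omega,\qquad b'(0+)=-\infty .$$

Define

$$t_0=\alpha\sin\omega,\qquad \Phi(v)=\frac v{\sqrt{\alpha^2-v^2}},\qquad \tau(s)=\ell s-\frac{\alpha b'(s)}{\sqrt{1+b'(s)^2}} .$$

The function $\tau$ is continuous on $[0,s^*]$, with $\tau(0)=\alpha$ and $\tau(s^*)=t^*:=t_0+\ell s^*$. Also $-b'(s)=\Phi(\tau(s)-\ell s)$.

Enlarge $K$ by replacing $b$ with $b-\eta\varphi$, where $0\le\varphi\in C^1_c(0,s^*)$ and $\eta>0$ is small. By (5.1) and (5.2), $\alpha$ times the gain in perimeter is at least $\eta\ell\int\varphi$. Letting $\eta\to0$ gives $\int\tau\varphi'\ge0$. Hence $\tau$ is nonincreasing.

*Step 2: construction of $w$.* We foliate $D$ by circular arcs of radius $\alpha/\ell$ that end on the wall. They leave either the bisector orthogonally or $\partial K$ tangentially. On the closure of

$$\Pi=\{(t,s):\ 0<s<s^*,\ t_0+\ell s<t<\tau(s)\}$$

put $S(t)=\min\{(t-t_0)/\ell,\,s^*\}$ and

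$$X(t,s)=S(t)\cot\omega+\int_s^{S(t)}\Phi\big(\min\{t,\tau(r)\}-\ell r\big)\,dr .\tag{5.3}$$

The integrand lies between $\tan\omega$ and $-b'(r)$, so $X$ is continuous on $\bar\Pi$. Moreover,

$$X(t_0+\ell s,s)=s\cot\omega,\qquad X(\tau(s),s)=b(s).$$

In $\Pi$ the function $X$ is locally Lipschitz, with $\partial_sX=-\Phi(t-\ell s)$ and

$$\partial_tX=S'(t)(\cot\omega+\tan\omega)+\int_{\{s<r<S(t):\ \tau(r)>t\}}\Phi'(t-\ell r)\,dr\quad\text{a.e.}$$

On compact subsets of $\Pi\cup\big((t_0,\alpha)\times\{0\}\big)$ both derivatives are bounded, and $\partial_tX$ is bounded away from zero. For $t<t^*$ the lower bound comes from the first term. For $t>t^*$ it comes from the integral, since $\tau$ is continuous and $\tau(s)>t$.

Consequently $(t,s)\mapsto(X(t,s),s)$ is a homeomorphism of $\bar\Pi$ onto $\bar D$, and it is bi-Lipschitz on these compact subsets. Define $w(X(t,s),s)=t$ and put $v=w-\ell x_2$. Then a.e. in $D$,

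$$\partial_1w>0,\qquad\partial_2w=\Phi(v)\,\partial_1w,\qquad p^0=\big(\sqrt{\alpha^2-v^2},\,v\big),\qquad-\operatorname{div}p^0=\ell .$$

Being bounded and monotone in each variable, $w$ belongs to $W^{1,1}(D)$. The field $p^0$ is continuous on $\bar D$. It is tangent to the bisector, it equals $\alpha$ times the inner normal of $K$ on $\partial K$, and its wall stress is $w$. We extend $w$ and $p^0$ to $Z$ by symmetry.

*Step 3: proof of* (i). Let $p\in\mathcal S$. By (5.2), the outward normal trace of $p|_K$ equals $-\alpha$ on $\partial K$. The field $p^*$ that equals $p$ in $K$ and $p^0$ in $Z$ therefore belongs to $\mathcal S$. Its wall stress $g^0$ equals $w$ on $\partial\Omega\cap\partial Z$. On the rest of $\partial\Omega$ we have $g^0=g(p)=\alpha$.

The bounded field $p-p^*$ is divergence free and vanishes in $K$. Its normal trace on $\partial K\cap\Omega$, taken from $Z$, is thus zero. We apply Green's formula to this field and $w$, on $Z$ with its cusps cut off by short segments. The contribution of these segments tends to zero with their length, and we obtain

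$$\int_{\partial\Omega}(g(p)-g^0)\,g^0=\int_Z(p^0-p)\cdot\nabla w .$$

Equivalently,

$$\|g(p)\|_{\partial\Omega}^2=\|g^0\|_{\partial\Omega}^2+\|g(p)-g^0\|_{\partial\Omega}^2+2\int_Z\big(\alpha|\nabla w|-p\cdot\nabla w\big).$$

The last integrand is nonnegative. Hence $g_*=g^0$, and $g(p)=g_*$ forces $p=p^0$ a.e. in $Z$.

Theorem 3.1 now gives $p_\gamma\rightharpoonup p^0$ in $L^2(Z)$. The convergence is strong, because $|\hat p_\gamma|\le\alpha=|p^0|$ and $\|p_\gamma-\hat p_\gamma\|\to0$.

*Step 4: proof of* (iv). Fix a field $p^*$ as in Step 3 and a point $(t_1,s_1)\in\Pi$. Since $\tau$ is nonincreasing, there are an open interval $I\ni t_1$ and a number $s_2>s_1$ with $\bar I\times(0,s_2]\subset\Pi$. Let $V\subset D$ be the image of $I\times(0,s_2)$. On $V$ the function $w$ is Lipschitz and $p^0_1\ge c$.

Choose $0\le\chi\in C_c^\infty(I)$ with $\chi=1$ near $t_1$. Set

$$k=\chi(w)^2(s_2-x_2)\ \text{ in }V,\qquad k=0\ \text{ in }\Omega\setminus V,\qquad\zeta=(\partial_2k,-\partial_1k).$$

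The function $k$ is Lipschitz, so $\zeta$ is bounded and divergence free. In $V$,

$$p^0\cdot\zeta=-p_1^0\,\chi(w)^2\le-c\chi(w)^2,\qquad|\zeta|\le C\chi(w).\tag{5.4}$$

For small $\eta>0$, the field $p^*+\eta\zeta$ thus belongs to $\mathcal S$ and has modulus less than $\alpha$ near $(X(t_1,s_1),s_1)$. Countably many such neighbourhoods cover $Z_0$. A convex combination of the corresponding fields with positive weights proves (iv).

*Step 5: proof of* (ii) *and* (iii). Keep the notation of Step 4, and let $\phi\in C_c^\infty(V)$ be supported in $\{\chi(w)=1\}$. We carry this load to the wall along the arcs. Put

$$j(t,s)=\int_s^{s_2}\phi(X(t,r),r)\,\partial_tX(t,r)\,dr,\qquad \xi=j(w,x_2)\,(-\partial_2w,\partial_1w)\ \text{ in }V,$$

and $\xi=0$ elsewhere. Then $\xi\cdot p^0=0$ and $|\xi|\le C\chi(w)$ in $V$.

Let $\varphi$ be Lipschitz on $\bar V$ and write $\tilde\varphi(t,s)=\varphi(X(t,s),s)$. A change of variables gives

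$$\int_V\xi\cdot\nabla\varphi=\int_I\int_0^{s_2}j\,\partial_s\tilde\varphi\,ds\,dt=\int_V\phi\varphi-\int_Ij(t,0)\tilde\varphi(t,0)\,dt .$$

Thus $-\operatorname{div}\xi=\phi$. Taking $\varphi=w$ shows that $\int_{\partial\Omega}g(\xi)g_*=\int_V\phi w$.

Now consider $p'=p^*+\eta\xi+M\eta^2\zeta$. By (5.4), in $V$,

$$|p'|^2\le\alpha^2-\eta^2\chi(w)^2\big(2cM-C-CM^2\eta^2\big).$$

If $M$ is fixed large enough, then $|p'|\le\alpha$ for all small $|\eta|$. Lemma 4.1 yields

$$\limsup_{\gamma\to\infty}\ \eta\,(\phi,w_\gamma)\le\eta\int_V\phi w+O(\eta^2).$$

Using both signs of $\eta$ and letting $\eta\to0$, we obtain $(\phi,w_\gamma)\to\int\phi w$. A partition of unity and (4.1) prove (ii).

Finally, $\nabla w\ne0$ a.e., so by (ii) the multiplier $\lambda_\gamma$ cannot vanish on a fixed disc in $Z$ along a sequence $\gamma\to\infty$. This is (iii). $\square$

**REMARK 5.3** Near a vertex, (5.3) does not involve the free boundary. For the unit square one finds, near the origin,

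$$w=\frac\ell2(x_1+x_2)+\sqrt{\frac{\alpha^2}2-\frac{\ell^2}4(x_1-x_2)^2},\qquad p^0=(w-\ell x_1,\ w-\ell x_2).$$

The hypothesis $\bar y\ne0$ holds when $\alpha<\ell/(2+\sqrt\pi)$. This covers the data $\alpha=1.2$, $\ell=10$ of [9, Example 1].

## 6. Extensions

Two variants follow from the same arguments, again for bounded convex $\Omega$.

First, (3.1) and (3.3) hold for the image restoration model of [9, Sect. 5.3]. There $-\int\ell y$ is replaced by $\frac12\|Ly-y_d\|^2$, with $L$ bounded on $L^2(\Omega)$ and $y_d\in L^2(\Omega)$. The minimizer solves (P) with the load $L^*(y_d-L\bar y)\in L^2(\Omega)$, and the two problems have the same dual solutions. The function $u(p)$ now solves

$$Au=L^*y_d+\operatorname{div}p,\qquad A=-\Delta+\nu^{-1}L^*L .$$

With $e=u(p)-\bar u$, the first term of (2.3) becomes $\frac12\langle Ae,e\rangle$, and

$$\|\nabla e\|^2\le\langle Ae,e\rangle\le\|\operatorname{div}p+f\|_{-1}^2 .$$

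The equation tested in Step 3 of the proof of Theorem 3.1 acquires the term $\nu^{-1}(Le,L\varphi)$, which tends to zero. The upper and lower bounds are therefore unchanged.

Secondly, the leading error in (3.3) is caused by the boundary condition alone. Suppose that $J_\gamma(p)+\frac1{2\gamma}\|p\|^2$ is minimized over $H^1$ instead of $H^1_0$. Then the fields of Lemma 3.4 are admissible without a cutoff. Step 2 of the proof of Theorem 3.1 and (2.3) give $\|\nabla(y_\gamma-\bar y)\|=o(\gamma^{-1/4})$.

Several questions remain open. We have not identified the limit stress in a moving plug, nor proved that the whole family $p_\gamma$ converges there. Theorem 5.2 shows that $\mathcal A_\gamma$ becomes dense in $Z$ and that $|p_\gamma|\to\alpha$ in $L^2(Z)$, but it does not determine the limit of $|\mathcal A_\gamma\cap Z|$. Vector-valued Bingham flow is not covered, since Lemma 3.2 relies on the scalar structure of the problem.
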